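# Tight Bounds for Randomized Counting and Estimation of Defectives with Tests of Width k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of width $k$ is a list of sets of at most $k$ items. It is positive when some listed set consists entirely of defective items. Width $1$ is group testing, and width $k$ models a monotone NP query that inspects $k$ items. For $n$ items with at most $d$ defectives, we determine the expected number of adaptive tests needed to estimate the number of defectives within a factor $1\pm\epsilon$ with failure probability $\delta$. For all $k\ge2$, $4\le d\le n$, $1/d\le\epsilon\le1/2$ and $0\le\delta\le1/4$, it is

$$\Theta\left(\log\log d+\log\frac1\epsilon+\min\left\{\frac dk,\ \Big(\frac1{k\epsilon}+\frac1{(k\epsilon)^2}\Big)\log\frac1\delta\right\}\right).$$

In particular, for $k\ge2$ the exact number of defectives can be found with zero error using an optimal $O(d/k+\log d)$ expected tests. Counting block by block takes $O((1+d/k)\log k)$.

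## 1 Introduction

Among $n$ items, an unknown subset $I$ is defective. A group test takes a pool of items and reports whether the pool meets $I$. The method goes back to Dorfman's scheme for screening blood samples [10]. It has long been used to estimate how many items are defective without identifying them [23].

The same question arises in complexity theory. There $I$ is the set of solutions of a formula, and an NP oracle is asked whether some solution lies in a given pool. Such an oracle can do more: it can guess $k$ solutions and check a relation among them. Stockmeyer [22] used this to turn a constant-factor estimate of $|I|^k$ into a $(1+O(1/k))$-estimate of $|I|$. The price is that each query contains $k$ copies of the formula.

We call such a query a *test of width $k$*, or a *$k$-test*. It is a monotone DNF of width $k$ in the indicator variables of $I$. Threshold group tests [9] with threshold at most $k$ are a special case. Allowing negated variables gives *general $k$-tests*, the usual decision-tree model of an NP query [14].

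We determine, up to a constant factor, how much width helps a randomized algorithm. All algorithms here are adaptive. We count only tests, and make no claim about running time or the size of a test's description.

### 1.1 Previous and New Results

For $k=1$, estimation was studied by Ron and Tsur [20], Falahatgar et al. [12] and Bshouty et al. [2]. The last paper is our starting point. It shows that deterministic and Las Vegas estimation both take $d\log((1-\epsilon)n/d)\pm O(d)$ tests, about as many as finding $I$. For Monte Carlo algorithms it gives, up to lower-order terms, $(1-\delta)\log\log d+O(\epsilon^{-2}\log(1/\delta))$ expected tests. Its lower bounds have $1/\epsilon$ in place of $1/\epsilon^2$. Exact Monte Carlo counting can be done with $O(d\log(d/\delta))$ group tests [3].

For NP oracles, lower bounds on the number of queries appear in [6, 13, 22]. They concern the cost of finding the order of magnitude of $|I|$. We know of no earlier result giving the trade-off among width, accuracy and the number of queries. Our main result does so.

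**Theorem 1.** *Let $k\ge2$, $4\le d\le n$, $1/d\le\epsilon\le1/2$ and $0\le\delta\le1/4$. The optimal expected number of $k$-tests for estimating $|I|\le d$ within a factor $1\pm\epsilon$ with failure probability $\delta$ is $\Theta(\Phi)$, where*

$$\Phi=\log\log d+\log\frac1\epsilon+\min\left\{\frac dk,\ \Big(\frac1{k\epsilon}+\frac1{(k\epsilon)^2}\Big)\log\frac1\delta\right\}.$$

*The constants are absolute, and $\log(1/0)=\infty$. The same holds for general $k$-tests if $k\epsilon\le2^{-11}$ or $n\ge4^d$.*

Thus Stockmeyer's powering is optimal until its cost reaches $d/k$. The less expected part is that $d/k$ is attainable, even for exact counting with no error.

**Theorem 2.** *Let $k\ge2$ and $4\le d\le n$. A Las Vegas algorithm finds $|I|\le d$ exactly with $O(d/k+\log d)$ expected $k$-tests. Every algorithm that does so with probability at least $3/4$ needs $\Omega(d/k+\log d)$ expected tests, even with general $k$-tests.*

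The natural way to count is to form about $d/k$ blocks with fewer than $k$ defectives each, and to spend $\log k$ tests on each block. Lecomte, Ramakrishnan and Tan [17] proved that this $\log k$ factor is necessary for computing the Hamming weight of $n$ bits from fixed functions of $k\le n^{1-\Omega(1)}$ bits each. Lecomte and Ramakrishnan [16] recently removed the analogous factor for depth-three circuits, by comparing shifted block weights. Their construction uses negations and a nondeterministic guess.

Our algorithm has neither, and it works differently. It splits $I$ at a defective item very close to the median, *without learning which item that is*. Later tests guess the item together with a short witness that identifies it. This uses width but saves tests. The splits are so even that the size of a typical final block is known in advance up to an additive constant.

The table lists the results for $k$-tests in the range of Theorem 1. Here $\log^{(k)}$ is the $k$-fold iterated logarithm.

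| Adaptive algorithm | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $O(d\log\log n)$ | $(1-o(1))\log^{(k)}n$, for fixed $k$ and $d\ge4k$ |
| Las Vegas | $O(d/k+\log\log d+\log(1/\epsilon))$ | matching |
| Monte Carlo, expected tests | $O(\Phi)$ | matching |
| Randomized exact counting, expected tests | $O(d/k+\log d)$ | matching |

The deterministic bounds do not match in general. They do show that deterministic and Las Vegas algorithms, which are equally strong for $k=1$ [2], differ for every fixed $k\ge2$.

Our randomized lower bounds also hold for $k=1$. There they close the gap between $1/\epsilon$ and $1/\epsilon^2$ in [2] whenever $d\ge\epsilon^{-2}\log(1/\delta)$. For constant $\delta$, that special case also follows from the communication complexity of Gap-Hamming [5].

## 2 Definitions and Preliminary Results

This section fixes the model and collects four tools, all based on known ideas.

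### 2.1 Notations and Definitions

The items are $[n]=\{1,\dots,n\}$. We write $N=|I|$, and $d\ge4$ is an upper bound on $N$. Logarithms are to base $2$, except $\ln$. For $J\subseteq[n]$, the sets $J_{\le x}$ and $J_{>x}$ consist of the members of $J$ that are at most $x$ and greater than $x$.

A *$k$-test* is a family $Q$ of subsets of $[n]$, each of size at most $k$. Its answer $Q(I)$ is $1$ if some $e\in Q$ satisfies $e\subseteq I$, and $0$ otherwise. To apply $Q$ to $I\cap U$ for a known set $U$, we discard the members of $Q$ that are not contained in $U$.

A *general $k$-test* is a DNF in the indicator variables of $I$ in which each term has at most $k$ literals, on distinct variables.

A function $f:2^{[n]}\to\mathbb R\cup\{-\infty\}$ has *width $k$* if
$$f(J)=\max\{f(T):T\subseteq J,\ |T|\le k\}\quad\text{for every }J.$$
The question "is $f(I)\ge t$?" is then the $k$-test $\{T:|T|\le k,\ f(T)\ge t\}$. For example, $\min(|J|,k)$ has width $k$. Composing with a nondecreasing function preserves width.

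### 2.2 Type of Algorithms

An output is *correct* if it is an integer in $[(1-\epsilon)N,(1+\epsilon)N]$. For exact counting it must equal $N$.

1. A *deterministic* algorithm is always correct. Its complexity is the largest number of tests over $|I|\le d$.
2. A *Monte Carlo* algorithm is correct with probability at least $1-\delta$ on each input. Its complexity is the largest expected number of tests over $|I|\le d$.
3. A *Las Vegas* algorithm is a Monte Carlo algorithm with $\delta=0$.

Our algorithms are not given $d$, and their correctness guarantees hold for every $I$. Our lower bounds hold even when $d$ is given and correctness is required only for $|I|\le d$.

### 2.3 Preliminary Results

The first tool is unbounded search [1].

**Lemma 1.** *Let $f$ have width $k$, and let $f(I)$ and $D$ be integers. Starting from the guess $D$, one can find $f(I)$ with $O(\log(2+|f(I)-D|))$ $k$-tests.*

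*Proof.* Compare $f(I)$ with $D,D\pm1,D\pm2,D\pm4,\dots$ until it is bracketed. Then use binary search. ∎

The second is Cohen's minimum-rank estimator [7], applied to a Cartesian power as in [22]. For each $\tau\in[n]^w$, draw an independent exponential variable $h(\tau)$ with mean $1$. The *$w$-sketch* is the random function
$$g(J)=\max_{\tau\in J^w}h(\tau)^{-1/w},\qquad g(\emptyset)=0.$$
It always has width $w$.

**Lemma 2.** *For fixed $J$, the value $g(J)$ is distributed as $|J|\,\xi^{-1/w}$, where $\xi$ is exponential with mean $1$. If $s\ge\max(1,|J|)$ and $t>0$, then*
$$\Pr\big[\,|g(J)-|J||\ge t\,\big]\le2(1+t/s)^{-w}.$$

*Proof.* The empty set is trivial, so let $a=|J|\ge1$. The minimum of $a^w$ independent exponentials is distributed as $\xi/a^w$, which gives the first claim. Next,
$$\Pr[g(J)\ge a+t]=\Pr[\xi\le(1+t/a)^{-w}]\le(1+t/a)^{-w}.$$
For $t<a$,
$$\Pr[g(J)\le a-t]=\exp\big(-(1-t/a)^{-w}\big)\le(1-t/a)^w\le(1+t/a)^{-w}.$$
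For $t\ge a$, this probability is zero. ∎

The third is counting block by block, using random splitting as in [4].

**Lemma 3.** *For $\kappa\ge2$, a Las Vegas algorithm* **Blocks** *finds $N$ with $O((1+N/\kappa)\log\kappa)$ expected $\kappa$-tests.*

*Proof.* Start with the block $[n]$. If a block has at least $\kappa$ defectives, assign its items independently and uniformly to two new blocks. Otherwise count it by binary search.

Let $y=N/\kappa$. Apply Markov's inequality to the number of pairs of defectives in a block at depth $j$. It shows that the block has at least $\kappa$ defectives with probability at most $2y^24^{-j}$. The expected number of splits is therefore at most $\sum_{j\ge0}\min(2^j,2y^22^{-j})\le6y$. ∎

The last is a version of the classical lower bound for sampling.

**Lemma 4.** *Let $a\ge400$, $0<\Delta\le a/16$ and $0\le\delta\le1/4$. Suppose a randomized algorithm reads bits of $y\in\{0,1\}^a$ and, for every $y$, outputs the weight of $y$ within $\pm\Delta$ with probability at least $1-\delta$. On a uniform $y$, it reads $\Omega(\min\{a,(a/\Delta)^2\log(1/\delta)\})$ bits in expectation.*

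*Proof.* Put
$$L=\min\{\ln(1/\delta),a/256\}\ge\ln4,\qquad \beta=4\max\{\Delta/a,\sqrt{L/a}\}\le1/4.$$
Compare independent bits of mean $1/2$ with independent bits of mean $1/2+\beta$. By Hoeffding's inequality, the weight deviates from its mean by $\beta a/4$ or more in a given direction with probability at most $e^{-\beta^2a/8}\le e^{-L}/4$.

Let $\theta=\frac54e^{-L}\le\frac5{16}$. The event that the output is below $(1+\beta)a/2$ has probability at least $1-\theta$ in the first case and at most $\theta$ in the second. Hence the Kullback–Leibler divergence between the two executions is at least
$$(1-2\theta)\ln\frac{1-\theta}{\theta}\ge\frac{3L}{16}.$$
By the chain rule, this divergence is the expected number of distinct bits read in the first case, multiplied by $-\frac12\ln(1-4\beta^2)\le4\beta^2$. So that number is at least
$$\frac{3L}{64\beta^2}=\frac3{1024}\min\{L(a/\Delta)^2,a\}.$$
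If $L=\ln(1/\delta)$, this is the claim. If $L=a/256$, the minimum equals $a$. ∎

## 3 Lower Bounds

We first show that a bound independent of $n$ requires randomness. We then prove the lower bounds of Theorem 1.

### 3.1 Lower Bound for Deterministic Algorithms

The proof of [2, Theorem 1] takes the union of sets that receive the same answers. For larger widths we combine that idea with Ramsey's theorem.

**Theorem 3.** *Fix $k\ge2$ and let $d\ge4k$. As $n\to\infty$, every deterministic algorithm with $k$-tests and $\epsilon\le1/2$ has complexity at least $(1-o(1))\log^{(k)}n$.*

*Proof.* Let $q$ be the complexity. Color each $k$-set by its string of answers. There are at most $2^q$ colors.

Suppose all $k$-subsets of a $4k$-set $J$ have the same color. Every $k$-test satisfies $Q(J)=\max\{Q(T):T\subseteq J,\ |T|=k\}$. By induction on the steps, $J$ receives the same answers as these subsets. Its output is then at most $3k/2$, whereas a correct output is at least $2k$.

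Erdős and Rado [11] showed that every coloring of the $k$-sets with $c\ge2$ colors has such a set $J$ once $\log^{(k-1)}n\ge C_k\,c\log c$. Thus $\log^{(k-1)}n<C_k\,q2^q$. ∎

### 3.2 Lower Bounds for Las Vegas and Monte Carlo Algorithms

Throughout this subsection, $k\ge1$, $4\le d\le n$, $1/d\le\epsilon\le1/2$ and $0\le\delta\le1/4$. We let $q$ be the complexity of a Monte Carlo algorithm with these parameters.

A run that asks no test is wrong for $\emptyset$ or for $\{1\}$. Such runs have probability at most $2\delta$, so
$$q\ge1/2.\tag{1}$$
We use (1) whenever the bound to be proved is at most a constant.

**Theorem 4.** *For any tests with binary answers, $q=\Omega(\log\log d+\log(1/\epsilon))$.*

*Proof.* The sizes $1,4,16,\dots$ have pairwise disjoint sets of correct outputs. So do the sizes $0,1,\dots,\lceil1/\epsilon\rceil-1$. Hence there are $K\ge\max\{\frac12\log d,1/\epsilon\}$ inputs of size at most $d$ that the algorithm tells apart with error at most $\delta$.

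Choose one of them uniformly. By Fano's inequality, the string of answers has entropy at least $(1-\delta)\log K-1$ given the seed. For a fixed seed these strings are prefix-free, so their expected length is at least their entropy. ∎

**Theorem 5.** *For $k$-tests,*
$$q=\Omega\left(\min\left\{\frac dk,\ \frac1{k\epsilon}\log\frac1\delta\right\}\right).$$
*If $n\ge4^d$, the same holds for general $k$-tests.*

*Proof.* We may assume that $d\ge16$ and $3qk\le d/8$. By (1), this gives $k\le d$. Let $I$ be a uniformly random $d$-set. Call the pair consisting of $I$ and the seed *good* if:

- the run on $I$ is correct;
- it asks at most $3q$ tests;
- every test answered $0$ in this run is also $0$ on every subset of $I$.

The first condition fails with probability at most $1/4$, and the second with probability at most $1/3$. For $k$-tests the third always holds.

For general tests, fix the seed. At most $2^{d/8}$ tests can occur in the first $\lfloor3q\rfloor$ steps. List $I$ in random order, fix one such test $Q$ and a set of positions, and condition on the set $J$ in these positions. If $Q(J)=1$, fix a term that $J$ satisfies. Then $Q(I)=0$ requires $I\setminus J$ to contain an item negated in this term, which has probability at most $kd/(n-d)$. So the probability that the second condition holds and the third fails is at most
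$$2^{d/8}\,2^d\,\frac{d^2}{4^d-d}\le\frac1{12}.$$
In both cases the pair is good with probability at least $1/3$.

Fix a good pair. Choose a satisfied term in each positive test, and let $W\subseteq I$ be the set of items that occur unnegated in these terms. Then $|W|\le3qk\le d/8$, and every $J$ with $W\subseteq J\subseteq I$ produces the same run.

Let $t=\lfloor2\epsilon d/(1+\epsilon)\rfloor+1$, so that $t\le\min\{3\epsilon d,3d/4\}$. Form $J$ by deleting $t$ random members of $I$. Since $(1+\epsilon)(d-t)<(1-\epsilon)d$, no output is correct for both $I$ and $J$. Using $1-y\ge e^{-3y}$ on $[0,6/7]$, we get
$$\Pr[W\subseteq J]=\prod_{i=0}^{|W|-1}\Big(1-\frac t{d-i}\Big)\ge\Big(1-\frac{8t}{7d}\Big)^{3qk}\ge e^{-31\epsilon kq}.$$
Therefore $\delta\ge\frac13e^{-31\epsilon kq}$. This is impossible for $\delta=0$. For $0<\delta\le1/4$ it gives the claim. ∎

To obtain the term $1/(k\epsilon)^2$, we give away all but about a $1/k$ fraction of the input. A test is then worth at most one bit of the remainder, on average. This is an average-case form of multi-switching [15]. Its proof uses Razborov's encoding [19], in the spirit of Rossman's entropy argument [21]. Random restrictions were applied to the related coin problem in [8].

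**Lemma 5.** *Let a deterministic algorithm $A$ ask $q(z)$ general $k$-tests on input $z\in\{0,1\}^d$. Let $z$ be uniform, and let $V$ contain each index independently with probability $p=1/(32k+1)$. A simulator that is given $V$ and the bits outside $V$ can run $A$ by reading $R$ bits inside $V$, where $\mathbf E[R]\le\mathbf E[q(z)]$.*

*Proof.* Fix an order on the terms of every test. Call a bit *known* if it lies outside $V$ or has been read. To answer a test, the simulator takes the first term that the known bits do not falsify.

- If there is no such term, it answers $0$.
- If all bits of the term are known, it answers $1$.
- Otherwise it reads all unknown bits of the term, which we call a *stage*, and repeats.

We encode $(z,V)$ by a pair $(z',V')$ and a word. To get $z'$, set each bit that was read to the value that satisfies the term of its stage. To get $V'$, remove the indices that were read from $V$.

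The word records the run in order. For each bit read, it has one of $4k$ letters, giving the position of the bit in its term, its true value, and whether it ends the stage. For each completed test, it has one of two further letters, giving the answer.

The decoder runs $A$ while scanning the word. It keeps an assignment $\pi$ to $[d]\setminus V'$, initially taken from $z'$. The invariant is that $\pi$ equals $z$ on the bits known so far, and equals $z'$ on the bits read later.

If the next letter is an answer, the decoder passes it to $A$. Otherwise a stage begins. The term of this stage is satisfied by $\pi$, and every earlier term is falsified by known bits. It is therefore the first term that $\pi$ does not falsify. The letters of the stage now identify the bits read and their true values, and the decoder updates $\pi$.

When $A$ halts, the decoder has recovered $(z,V)$ and knows that the word has ended. So for fixed $(z',V')$, the words are distinct and prefix-free.

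Give weight $1/(8k)$ to each of the $4k$ letters and weight $1/4$ to each answer letter. The weights sum to $1$. By Kraft's inequality,
$$\sum_{(z,V)\mapsto(z',V')}(8k)^{-R}4^{-q(z)}\le1.$$
Let $\mu$ be the distribution of $(z,V)$. Since $(1-p)/p=32k$, we have $\mu(z',V')=(32k)^R\mu(z,V)$. Multiplying by $\mu(z',V')$ and summing gives $\mathbf E[4^{R-q(z)}]\le1$. Jensen's inequality finishes the proof. ∎

**Theorem 6.** *If $k\epsilon\le2^{-11}$, then even for general $k$-tests,*
$$q=\Omega\left(\min\left\{\frac dk,\ \frac1{(k\epsilon)^2}\log\frac1\delta\right\}\right).$$

*Proof.* By (1), we may assume that $d/(66k)\ge400$. Restrict to inputs $I\subseteq[d]$. Applying Lemma 5 to each seed gives a randomized simulator with $\mathbf E[R]\le q$.

By Chebyshev's inequality, $a=|V|\ge pd/2\ge d/(66k)$ with probability at least $1/2$. Fix such a $V$ and the bits outside it, and subtract the weight of these bits from the output. For every assignment to $V$, the result is within $\Delta=\epsilon d$ of its weight with probability at least $1-\delta$.

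Here $a/\Delta\ge1/(66k\epsilon)\ge16$, so Lemma 4 gives the claimed bound for the conditional expectation of $R$. Averaging loses at most a factor $2$. ∎

Theorem 6 remains true if a positive answer also reveals the first satisfied term, as a solver returning a witness would. The simulator finds that term anyway, and the decoder recovers it as the first term not falsified by $\pi$.

## 4 Upper Bounds

Every algorithm below first tests whether $I$ is empty, so we assume that $N\ge1$.

### 4.1 A Deterministic Algorithm

We use the idea of naming a position where two strings differ, as in Orlitsky's league problem [18].

**Theorem 7.** *A deterministic algorithm finds $N$ with $O(d\log\log n)$ $2$-tests.*

*Proof.* Write the items as binary strings of length $\lceil\log n\rceil$. Let $f(J)$ be the largest position at which two members of $J$ differ, and let $f(J)=0$ if $|J|\le1$. This function has width $2$, so Lemma 1 finds $f(I)$ with $O(\log\log n)$ tests.

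If $f(I)=0$, return $1$. Otherwise split the items by their bit at position $f(I)$ and recurse. Both sides contain defectives, so there are $2N-1$ calls. ∎

### 4.2 A Monte Carlo Algorithm with Expected Complexity

This algorithm is Stockmeyer's powering followed by averaging. After the first sample, each further sample costs $O(1)$ expected tests.

**Theorem 8.** *For $k\ge1$, $0<\epsilon\le1/2$ and $0<\delta\le1/4$, there is a Monte Carlo algorithm with $k$-tests of complexity*
$$O\left(\log\log d+\log\frac1\epsilon+\Big(\frac1{k\epsilon}+\frac1{(k\epsilon)^2}\Big)\log\frac1\delta\right).$$

*Proof.* For a large constant $C$, put
$$x=k\epsilon/8,\qquad \rho=\max(1,x),\qquad r=\left\lceil \frac{C\ln(4/\delta)}{\min(x,x^2)}\right\rceil.$$
Draw independent $k$-sketches $g_1,\dots,g_r$ and independent uniform $U_1,\dots,U_r\in[0,1)$. The functions
$$f_i(J)=\left\lfloor\frac{k\ln g_i(J)}\rho+U_i\right\rfloor$$
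have width $k$. Find $f_1(I)$ from the guess $0$, and every other $f_i(I)$ from the guess $f_1(I)$.

By Lemma 2, $k\ln g_i(I)=k\ln N+\Gamma_i$, where the $\Gamma_i$ are independent copies of $-\ln\xi$. They satisfy $\Pr[|\Gamma_i|>t]\le2e^{-t}$. We have
$$|f_1(I)|\le(8/\epsilon)\ln N+|\Gamma_1|+1,\qquad |f_i(I)-f_1(I)|\le|\Gamma_i|+|\Gamma_1|+2.$$
By Lemma 1 and Jensen's inequality, the expected cost is $O(\log\log d+\log(1/\epsilon)+r)$.

Let $\gamma=\mathbf E[\Gamma_1]$, and let a bar denote the average over $i$. Put $\hat N=\exp((\rho\,\overline{f(I)}-\gamma)/k)$. The rounding errors $Z_i=\rho f_i(I)-k\ln g_i(I)$ are independent, have mean zero and satisfy $|Z_i|\le\rho$. Moreover,
$$k\ln(\hat N/N)=(\bar\Gamma-\gamma)+\bar Z.$$

Bernstein's inequality for sub-exponential variables [25, Section 2.8] gives $\Pr[|\bar\Gamma-\gamma|>x]\le2e^{-cr\min(x,x^2)}$ for an absolute constant $c>0$. If $x\ge1$, then $|\bar Z|\le x$ always. If $x<1$, Hoeffding's inequality gives $\Pr[|\bar Z|>x]\le2e^{-rx^2/2}$.

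So with probability at least $1-\delta$ we have $|\ln(\hat N/N)|\le\epsilon/4$, and hence $|\hat N-N|\le\epsilon N/2$. Output the integer nearest to $\hat N$. Since $N$ is an integer, rounding at most doubles the error. ∎

### 4.3 A Las Vegas Algorithm for Exact Counting

The main step is the following lemma. The median of $w$ random members of an $s$-set has rank error about $s/\sqrt w$. The lemma achieves error about $s/w$ with a witness of size $O(w)$. Its second step isolates one candidate by random halving, as in Valiant and Vazirani [24].

**Lemma 6.** *Let $w\ge2$, let $S$ be a hidden set of size $s\ge1$, and let $D$ be an integer. A randomized procedure* **Split**$(w,D)$ *asks $(4w+2)$-tests about $S$, returns an integer $M$, and determines a partition $S=S_0\cup S_1$ such that:*

1. *For every $v$, any $v$-test about $S_0$ or $S_1$ can afterwards be answered by one $(v+2w+1)$-test about $S$.*
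2. *The numbers $M$, $|S_0|$ and $|S_1|$ are all within $Y$ of $s/2$, where $Y$ is a random variable with $\mathbf E[Y]\le2+32s/w$.*
3. *The expected number of tests is $O(\log(2+|D-s|+s/w))$.*

*Proof.* Draw a $w$-sketch $g$. For $x\in J$, put
$$b(J,x)=\big\lfloor\min\{g(J_{\le x}),g(J_{>x})\}\big\rfloor.$$
This is nondecreasing in $J$. It is unchanged if $J$ is replaced by the set consisting of $x$ and the entries of a maximizing tuple on each nonempty side. That set has at most $2w+1$ items.

*Step 1.* The function $f(J)=\max_{x\in J}b(J,x)$, with $f(\emptyset)=0$, therefore has width $2w+1$. Find $M=f(S)$ from the guess $\lfloor D/2\rfloor$.

*Step 2.* For $U\subseteq[n]$, define the set of *candidates*
$$P_U(J)=\{x\in J\cap U:b(J,x)\ge M\}.$$
By the two properties of $b$,
$$P_U(J)=\bigcup\{P_U(T):T\subseteq J,\ |T|\le2w+1\}.\tag{2}$$
So "is $P_U(S)$ nonempty?" and "is $|P_U(S)|\ge2$?" are $(4w+2)$-tests.

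Start with $U=[n]$. Then $P_U(S)$ is nonempty by the definition of $M$. While $|P_U(S)|\ge2$, choose a uniformly random subset $U'\subseteq U$, and replace $U$ by $U'$ if $P_{U'}(S)$ is nonempty.

At the end, $P_U(S)=\{x^*\}$ for a single item $x^*$, which the procedure need not know. Let $S_0=S_{\le x^*}$ and $S_1=S_{>x^*}$.

*Property 1.* Given a $v$-test $Q$ about $S_0$, ask
$$\{T\cup e:\ |T|\le2w+1,\ e\in Q,\ e\subseteq[x]\text{ for some }x\in P_U(T)\}.$$
If such a set $T\cup e$ lies in $S$, then $x=x^*$ by (2), and so $e\subseteq S_0$. Conversely, (2) provides a set $T\subseteq S$ of size at most $2w+1$ with $x^*\in P_U(T)$. Thus the answer is $Q(S_0)$. For $S_1$, require $e\cap[x]=\emptyset$ instead.

*Property 2.* Let $x_1<\dots<x_s$ be the members of $S$, and put $\ell_i=g(S_{\le x_i})$ and $r_i=g(S_{>x_i})$. The $\ell_i$ are nondecreasing and the $r_i$ are nonincreasing. So for $c=\lceil s/2\rceil$,
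$$\min(\ell_c,r_c)-1<M\le\max(\ell_c,r_c).\tag{3}$$
Let $Y$ be the largest of $|M-s/2|$ and the numbers $|i-s/2|$ with $x_i\in P_{[n]}(S)$. Then $M$, $|S_0|$ and $|S_1|$ are within $Y$ of $s/2$.

Fix $t>0$, and put $i_-=\lfloor s/2-2t-2\rfloor$ and $i_+=\lceil s/2+2t+2\rceil$. Consider $\ell_c$, $r_c$, $\ell_{i_-}$ and $r_{i_+}$, omitting those whose index lies outside $[s]$. By Lemma 2, with probability at least $1-8(1+t/s)^{-w}$, each differs by less than $t$ from the size of its set.

In that case (3) gives $|M-s/2|<t+3/2$. For $i\le i_-$,
$$\ell_i\le\ell_{i_-}<s/2-t-2<M,$$
so $x_i$ is not a candidate. In the same way, $r_i<M$ for $i\ge i_+$. Hence $Y\le2t+2$. Integrating the tail gives
$$\mathbf E[Y]\le2+16\int_0^\infty(1+t/s)^{-w}\,dt=2+\frac{16s}{w-1}\le2+\frac{32s}w.$$

*Property 3.* Step 1 costs $O(\log(2+|D-s|+Y))$ tests. Step 2 starts with at most $2Y+1$ candidates. A round with $a\ge2$ candidates leaves between $1$ and $a/2$ of them with probability at least $1/2-2^{-a}\ge1/4$. So, given $g$, the expected number of rounds is at most $4\log(2Y+1)$. Now apply Jensen's inequality. ∎

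**Theorem 9.** *For every $k\ge2$, a Las Vegas algorithm finds $N$ with $O(N/k+\log(2+N))$ expected $k$-tests.*

*Proof.* For $k<16$, use **Blocks** with $\kappa=2$. Otherwise let $\kappa$ be the largest power of $4$ with $4\kappa\le k$. Then $\kappa\ge4$ and $\kappa>k/16$. Put $w_j=\kappa/2^j$.

The procedure **Count**$(j,D)$ works on a hidden set $S$, at *level* $j$, with a guess $D$ for $|S|$.

1. If $S$ is empty, return $0$.
2. If $j\ge1$, run **Split**$(w_j,D)$ with fresh randomness, and let $M$ be its result. Run **Count**$(j-1,M)$ on $S_0$ and on $S_1$, using Property 1 to ask their tests. Return the sum.
3. If $j=0$, test whether $|S|\ge\kappa$. If not, find $|S|=\min(|S|,\kappa)$ from the guess $D$. If so, find $|S|$ with **Blocks**.

The main algorithm is as follows.

1. Draw a $\kappa$-sketch $g$, and find $D_0=\lceil g(I)\rceil$ from the guess $0$.
2. Let $m\ge2$ be the smallest power of two with $m\kappa\ge4D_0$. Put $H=\min\{\log m,\frac12\log\kappa\}$.
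3. Assign the items independently and uniformly to $m/2^H$ parts. Run **Count**$(H,0)$ on the defectives of each part, and output the sum.

Since $w_j\ge\sqrt\kappa\ge2$ for $j\le H$, Lemma 6 applies. Every split is a partition and every final set is counted exactly, so the output is always $N$.

**Analysis of the Algorithm.**

*Width.* A $v$-test asked at level $j$ becomes a test about $I$ of width at most
$$v+\sum_{i=j+1}^H(2w_i+1)\le v+3w_j.$$
For $j\ge1$ we have $v\le4w_j+2\le5w_j$, and for $j=0$ we have $v\le\kappa$. In both cases the width is at most $4\kappa\le k$.

*The first estimate.* By Lemma 2, $\mathbf E[D_0]\le1+N+2N/(\kappa-1)\le3N$. So finding $D_0$ costs $O(\log(2+N))$ expected tests. Put $B=m+N/\kappa$. Then
$$\mathbf E[B]=O(1+N/\kappa).\tag{4}$$
We condition on $D_0$ in the estimates below.

Level $j$ has $m_j=m/2^j$ nodes. For a node $u$, let $s_u$ be the size of its set, $D_u$ its guess, and $Y_u$ the variable of Lemma 6. An empty node has $Y_u=0$. Its descendants are never called, and we give them $s_u=D_u=Y_u=0$.

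The sizes on each level sum to $N$. So for $1\le j\le H$,
$$y_j:=\sum_{u\text{ at level }j}\mathbf E[Y_u]\le2m_j+32N/w_j=O(2^jB).\tag{5}$$

*Levels $j<H$, apart from* **Blocks**. The guess and the size of a child of $u$ differ by at most $2Y_u$. Hence
$$\sum_{u\text{ at level }j}\mathbf E\big[|D_u-s_u|+s_u/w_j\big]\le4y_{j+1}+N/w_j=O(2^jB).$$
By Lemmas 1 and 6 and Jensen's inequality, the expected cost of level $j$ is
$$O\big(m_j\log(2+4^jB/m)\big)=O\big((j+1)2^{-j}B\big),$$
where we used $B\ge m$. These costs sum to $O(B)$.

*Level $H$.* Here the guesses are $0$, so the expected cost is $O(m_H\log(2+N/m_H))$. If $m_H=1$, this is $O(\log(2+N))$. Otherwise $\kappa=4^H$ and $N/m_H\le8^HB/m$. The cost is then $O((H+1)2^{-H}B)=O(B)$.

*The calls to* **Blocks**. We show that few defectives lie in oversized sets. Let
$$\Sigma_j=\sum_{u\text{ at level }j}\mathbf E\,|s_u-N/m_j|.$$
The sizes at level $H$ are binomial, so $\Sigma_H\le\sqrt{Nm_H}\le\sqrt\kappa\,B$. A child $u'$ of a node $u$ at level $j$ satisfies
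$$|s_{u'}-N/m_{j-1}|\le Y_u+\tfrac12|s_u-N/m_j|.$$
Thus $\Sigma_{j-1}\le\Sigma_j+2y_j$. By (5) and $2^H\le\sqrt\kappa$, we get $\Sigma_0=O(\sqrt\kappa\,B)$.

Suppose $D_0\ge N/2$. Then $N/m\le\kappa/2$, so a node at level $0$ with $s_u\ge\kappa$ has $s_u\le2|s_u-N/m|$. By Lemma 3, the calls to **Blocks** cost $O(\Sigma_0(\log\kappa)/\kappa)=O(B)$ expected tests in total.

If $D_0<N/2$, they cost $O(N(\log\kappa)/\kappa)$. By Lemma 2 this case has probability at most $\exp(-2^\kappa)$, so it contributes $O(N/\kappa)$.

Averaging over $D_0$ and using (4) gives $O(N/\kappa+\log(2+N))$ expected tests. ∎

*Proof of Theorem 2.* The upper bound is Theorem 9. An exact count is a correct estimate for $\epsilon=1/d$. Theorem 4 then gives the lower bound $\Omega(\log d)$. If $k\le2^{-11}d$, Theorem 6 gives $\Omega(d/k)$. Otherwise $d/k=O(1)$. ∎

### 4.4 A Las Vegas Algorithm for Estimation

It remains to reduce the term $\log d$ when only an estimate is required.

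**Theorem 10.** *For $k\ge2$ and $0<\epsilon\le1/2$, there is a Las Vegas algorithm with $k$-tests of complexity $O(d/k+\log\log d+\log(1/\epsilon))$.*

*Proof.* Let $k_0$ be a large absolute constant. Since $\log N\le\log k+N/k$, Theorem 9 suffices when $k\le k_0$ or $\epsilon\le k^{-1/4}$.

In the remaining case we alternate the tests of that algorithm with those of a second one, and stop when either halts. The first is fast enough when $N\ge k^2$. So the second must never err, but it needs to be fast only when $N<k^2$.

The second algorithm tests whether $N\ge k$. If not, it finds $f(I)$ for the width-$k$ function $f(J)=\lfloor\log_{1+\epsilon}\min(|J|,k)\rfloor$. This takes $O(\log\log d+\log(1/\epsilon))$ tests, and $\lceil(1+\epsilon)^{f(I)}\rceil$ is a correct output.

If $N\ge k$, it repeats the following round.

1. Obtain $D$ from Theorem 8 with accuracy $\epsilon/8$ and failure probability $1/4$. Abandon the round if $D<k/2$.
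2. Put $m=\lceil2D/k\rceil$ and $\mu=D/m\in[k/4,k/2]$. Assign the items independently and uniformly to $m$ blocks.
3. For each block in turn, use two $k$-tests to check that its number of defectives lies in $[(1-\epsilon/2)\mu,(1+\epsilon/2)\mu]$. Abandon the round at the first failure. If all blocks pass, output $D$.

An output satisfies $|N-D|\le\epsilon D/2$. This implies $D\le2N$, so the output is correct.

A block that passes contains $\Omega(k)$ defectives, so step 3 always uses $O(N/k)$ tests. Since $k\epsilon\ge1$, a round costs $O(N/k+\log\log d+\log(1/\epsilon))$ expected tests.

Suppose $N<k^2$. With probability at least $3/4$ we have $|D-N|\le\epsilon N/8$. Then $D\ge k/2$, $m=O(k)$, and the mean $N/m$ of each block is within $\epsilon\mu/4$ of $\mu$. By the Chernoff bound, each block fails with probability at most $2e^{-\Omega(\epsilon^2k)}\le2e^{-\Omega(\sqrt k)}$.

For $k>k_0$, a round therefore succeeds with probability at least $1/2$. The rounds are independent, so the total expected cost is at most twice that of one round. ∎

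*Proof of Theorem 1.* For $\delta=0$, the upper bound is Theorem 10. For $\delta>0$, alternate the tests of the algorithms of Theorems 8 and 10, and return the first output. The error is at most $\delta$, and the complexity is $O(\Phi)$.

For the lower bound, Theorem 4 gives the first two terms of $\Phi$. If $k\epsilon\le2^{-11}$, Theorem 6 gives the third, also for general tests. Otherwise $1/(k\epsilon)^2\le2^{11}/(k\epsilon)$, and Theorem 5 gives the third, also for general tests when $n\ge4^d$. ∎

## References

1. J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.*, 1976.
2. N. H. Bshouty, V. E. Bshouty-Hurani, G. Haddad, T. Hashem, F. Khoury and O. Sharafy. Adaptive group testing algorithms to estimate the number of defectives. *ALT*, 2018. arXiv:1712.00615.
3. N. H. Bshouty, C. A. Haddad-Zaknoon, R. Boulos, F. Moalem, J. Nada, E. Noufi and Y. Zaknoon. Optimal randomized group testing algorithm to determine the number of defectives. arXiv:2001.00441.
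4. J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Trans. Inf. Theory*, 1979.
5. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
6. D. Chakraborty, S. Chakraborty, G. Kumar and K. S. Meel. Approximate model counting: is SAT oracle more powerful than NP oracle? arXiv:2306.10281.
7. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.
8. G. Cohen, A. Ganor and R. Raz. Two sides of the coin problem. *RANDOM*, 2014.
9. P. Damaschke. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, 2006.
10. R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 1943.
11. P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.
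12. M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati and A. T. Suresh. Estimating the number of defectives with group testing. *ISIT*, 2016.
13. S. Gharibian and J. Kamminga. BQP, meet NP: search-to-decision reductions and approximate counting. arXiv:2401.03943.
14. M. Göös, P. Kamath, T. Pitassi and T. Watson. Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$. *CCC*, 2017.
15. J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 2014.
16. V. Lecomte and P. Ramakrishnan. Optimal shallow circuits for majority. arXiv:2609.34029.
17. V. Lecomte, P. Ramakrishnan and L.-Y. Tan. The composition complexity of majority. arXiv:2205.02374.
18. A. Orlitsky. Worst-case interactive communication I: two messages are almost optimal. *IEEE Trans. Inf. Theory*, 1990.
19. A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.
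20. D. Ron and G. Tsur. The power of an example: hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568.
21. B. Rossman. An entropy proof of the switching lemma and tight bounds on the decision-tree size of $\mathrm{AC}^0$. Manuscript, 2017.
22. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.
23. K. H. Thompson. Estimation of the proportion of vectors in a natural population of insects. *Biometrics*, 1962.
24. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
25. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
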